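# The Width of the Causal Graph Limits Learning Linear ODE Systems from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear ODE system with $d$ distinct real eigenvalues and a generic initial condition is determined by $d+1$ equally spaced exact observations. Wang et al. (2024) built on this fact an asymptotic test for causal links. We study how many noisy observations such inference requires. Suppose that the causal graph is acyclic and has width $w$, the largest number of variables none of which is an ancestor of another. At a fixed signal-to-noise ratio, $e^{\pi\sqrt w}d^{-O(1)}$ observations are necessary. This holds for every choice of weights and initial condition, even if the eigenvalues are known. The constant $\pi$ is exact: every tiered causal order carries a system that nonlinear least squares learns from $e^{\pi\sqrt w}d^{O(1)}$ observations. Every causal order carries one for which $d^{O(w)}$ observations suffice, and this is also sharp. We further obtain exact thresholds for aggregated observations and for unrestricted graphs with a given eigenvector condition number.

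## 1 Introduction

In the linear Ordinary Differential Equation (ODE) $\dot x=Ax$, a nonzero entry $a_{jk}$ represents a causal link from variable $k$ to variable $j$. Often only one trajectory can be measured. For systems with distinct real eigenvalues, Wang et al. (2024) proved identifiability from $d+1$ equally spaced observations. They also proved asymptotic normality of the Nonlinear Least Squares (NLS) estimator, and they declare a link when its confidence interval excludes zero.

Their theory fixes the system and lets the sample size $n$ grow. One would hope for a finite-sample version with $n$ polynomial in $d$, at least for simple graphs and favourable weights. We determine how far this is possible. Our contributions are as follows.

**Derive a lower bound from the graph alone.** Take any set of variables with no ancestral relations among them. At a fixed signal-to-noise ratio, only about $(\log n/\pi)^2$ of them can have an outgoing link whose sign is determined by the data. We assume nothing about the size of the weights, the eigenvalue gaps or the eigenvectors.

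**Construct systems that attain the bound.** For tiered graphs, NLS matches the lower bound up to a polynomial factor in $d$. Such a graph carries a system learnable from polynomially many observations if and only if its widest tier has $O(\log^2d)$ variables.

**Extend the thresholds to feedback and to degraded observations.** For unrestricted graphs with real spectrum, polynomial sample size is possible exactly when the eigenvector condition number may reach $e^{\Omega(d/\log d)}$. Averaging blocks of $k$ observations changes the exponent $\pi\sqrt w$ to $\sqrt{\pi^2w+\log^2k}$.

## 2 Systems with Nearly Identical Observations

Consider
$$\dot x(t)=Ax(t),\qquad x(0)=x_0\in\mathbb R^d,\qquad d\ge2,$$
and write $\theta=(x_0,A)$. We take the sampling interval as the unit of time, so that the observation times are $0,1,\dots,n-1$, with $n\ge3$. Put
$$X(\theta)=(x(0),\dots,x(n-1))\in\mathbb R^{d\times n},\qquad \rho(\theta,\theta')=\|X(\theta)-X(\theta')\|_F .$$
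The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $C$ denotes absolute constants. We use the two identifiability conditions of Wang et al. (2024) and a bound on the signal.

- **A1** The vectors $x_0,Ax_0,\dots,A^{d-1}x_0$ span $\mathbb R^d$.
- **A2** The eigenvalues of $A$ are real and simple.
- **B1** $\|x(i)\|\le R$ at every observation time.

### 2.1 Causal Order and Width

The *causal graph* has a link $k\to j$ when $j\ne k$ and $a_{jk}\ne0$. If it is acyclic, then A2 only says that the diagonal entries of $A$ are distinct, and the ancestor relation is a partial order, the *causal order*. An *antichain* is a set of pairwise incomparable variables. The *width* is the largest size of an antichain. An order is *tiered* if the variables are split into two or more tiers, with $k$ preceding $j$ exactly when $k$ lies in an earlier tier.

**Definition 1.** A set $W$ of variables is *convex* if no directed path leaves $W$ and later returns to it. It is *$\kappa$-conditioned* if the block $A_{WW}$ has an eigenvector matrix with condition number at most $\kappa$.

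An antichain of an acyclic graph is convex and $1$-conditioned, because its block is diagonal. The set of all variables is convex in any graph.

### 2.2 Links That the Observations Do Not Determine

Define
$$D(n,s)=\frac{\log n\,\log(ns^4)}{\pi^2}.$$

**Theorem 2.** *Suppose that A1, A2 and B1 hold, and let $W$ be convex and $\kappa$-conditioned. Let $0<\eta\le R$ and $s=\kappa R/\eta$. There is a set $K\subset W$ with*
$$|W\setminus K|\le D(n,s)+C(\log n\log d+\log s)\tag{1}$$
*such that every $k\in K$ has the following properties.*

*(a) Row $k$ of $X(\theta)$ is within distance $\eta/2$ of the span of the other rows.*

*(b) For every real $\gamma$ with $|\gamma|\ge1$, there is a system $\theta'=(Tx_0,TAT^{-1})$ with $\rho(\theta,\theta')\le\eta$ and $a'_{jk}=\gamma a_{jk}$ for all $j\neq k$. If the graph of $\theta$ is acyclic and $W$ is an antichain, the graph of $\theta'$ is acyclic.*

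The proof is in Appendix A.1. Taking $\gamma=-1$ reverses the sign of every link leaving $k$. The system $\theta'$ satisfies A1 and A2 and has the same eigenvalues as $\theta$.

The variables in $W$ may be driven by many different ancestors, so their trajectories need not resemble exponentials. However, the trajectories of the ancestors span a translation-invariant space. Modulo this space, each mode of $A_{WW}$ contributes a single exponential. A filtering argument shows that these exponentials are, up to a polynomial factor, no easier to separate than they would be without ancestors.

**Remark.** If the eigenvalues of $A_{WW}$ satisfy $(n-1)|\lambda|\le b$, the proof also gives $|W\setminus K|\le C\log(2+b)\log(nds)$. For a fixed observation window and bounded rates, the necessary sample size is therefore exponential in the width, up to a polynomial factor in $d$.

## 3 Finite-Sample Limits and the NLS Estimator

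We now observe $Y=X(\theta)+\xi$, where the entries of $\xi$ are independent $N(0,\sigma^2)$ variables. We assume that $S:=R/\sigma\ge1$. The laws of $Y$ under $\theta$ and $\theta'$ have total variation distance at most
$$\rho(\theta,\theta')/(\sqrt{2\pi}\,\sigma)\le0.4\,\rho(\theta,\theta')/\sigma .\tag{2}$$

**Definition 3.** A confidence interval for $a_{jk}$ is *valid* if its coverage is at least $0.95$ under every system satisfying A1 and A2. Let $\alpha(A)=\max_{j\ne k}|a_{jk}|$. A system $\theta$ is *resolved* by $n$ observations if there are valid intervals for the $d^2$ entries that, with probability at least $0.9$ under $\theta$, are all shorter than $\alpha(A)$.

This is a weak requirement. The intervals may be designed for $\theta$, and they need only be shorter than its strongest link.

### 3.1 Inferring the Causal Structure

**Corollary 4.** *Suppose that A1, A2 and B1 hold and that the graph is acyclic. In any antichain, all but $D(n,S)+C\log(nS)\log d$ variables $k$ have the following property: every valid interval for any $a_{jk}$ with $j\ne k$ contains zero with probability at least $0.85$.*

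To see this, take $\eta=\sigma/10$ and $\gamma=-1$ in Theorem 2. By (2), the interval contains both $a_{jk}$ and $-a_{jk}$ with probability at least $0.86$.

A graph whose longest path has $h$ vertices is a union of $h$ antichains. Hence, when $n$ and $S$ are polynomial in $d$, only $O(h\log^2d)$ variables can be detected as causes. For a balanced binary tree this is $O(\log^3d)$ variables, whatever the weights.

### 3.2 Systems That NLS Learns

We first bound the error of the fitted trajectory.

**Lemma 5.** *For every $\theta$, with probability at least $0.98$, every $\hat\theta$ with $\|Y-X(\hat\theta)\|_F^2\le\|Y-X(\theta)\|_F^2+\sigma^2$ satisfies*
$$\rho(\hat\theta,\theta)\le\eta_n:=C\sigma d\sqrt{\log(nd)} .$$

Let $\Theta_0$ be the set of systems whose eigenvalues satisfy $|\operatorname{Im}\lambda|<\pi$. This restriction only removes aliasing.

**Theorem 6.** *For every $p\ge2$ there is a constant $C_p$ with the following property. Put $\Gamma=\log(n\kappa S)$, where $\kappa=1$ in cases (a) and (b). Prescribe one of the following:*

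*(a) a tiered causal order of width $w\le D(n,S)-C_p\Gamma\log(d\Gamma)$;*

*(b) any causal order of width $w<d$, where $\log n\ge C_pw\log(d\Gamma)$;*

*(c) an upper bound $\kappa\ge1$ on the eigenvector condition number, where $d\le D(n,\kappa S)-C_p\Gamma\log(d\Gamma)$.*

*Then some system $\theta$ with the prescribed property satisfies A1, A2, B1 and $\alpha(A)\ge\|A\|/(4d)$, and for all $\theta'\in\Theta_0$,*
$$\rho(\theta,\theta')\le(d\Gamma)^p\sigma\quad\Longrightarrow\quad\|A'-A\|\le(d\Gamma)^{-p}\|A\| .\tag{3}$$

The proofs are in Appendices A.2 and A.3. For large $C_p$, the hypotheses force $2\eta_n\le(d\Gamma)^p\sigma$. Thus the NLS estimator over any compact subset of $\Theta_0$ containing $\theta$ has relative error at most $(d\Gamma)^{-p}$ with probability at least $0.98$. It needs no knowledge of the graph.

### 3.3 Sharp Sample Size Thresholds

For a partial order $\prec$ with at least one comparable pair, let $N(\prec)$ be the least $n$ for which some system with causal order $\prec$ satisfies A1, A2 and B1 and is resolved. This is the sample size needed by the *easiest* such system. The equation $D(n,s)=w$ has the solution $\log n=\Psi(w,s)$, where
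$$\Psi(w,s)=\sqrt{\pi^2w+4\log^2s}-2\log s .$$
For fixed $s$, we have $\Psi(w,s)=\pi\sqrt w+O(1)$.

**Theorem 7.** *Every such order on $d$ variables, of width $w$, satisfies*
$$\Psi(w,S)-C\log d\ \le\ \log N(\prec)\ \le\ Cw\log d .$$
*Both bounds are sharp.*

*(a) Every tiered order has $\log N(\prec)=\Psi(w,S)+O(\log d)$.*

*(b) Fix $S$. The union of $w$ mutually incomparable chains of length $m$ has $\log N(\prec)\ge w\log d/C$, provided that $m$ is sufficiently large and $4\le w\le m^{1/5}$.*

Next we allow feedback. Define $N_\kappa(d)$ in the same way, over all graphs, for systems with eigenvector condition number at most $\kappa$.

**Corollary 8 (unrestricted graphs).** *Uniformly in $\kappa,S\ge1$,*
$$\log N_\kappa(d)=\Psi(d,\kappa S)+O(\log d).$$

At fixed $S$, every symmetric system therefore needs $e^{\pi\sqrt d}d^{-O(1)}$ observations. Polynomially many observations suffice for some system if and only if $\log\kappa=\Omega(d/\log d)$. Under A2, badly conditioned eigenvectors are a prerequisite for learning from few observations.

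### 3.4 Thresholds for Degraded Observations

Time scaling multiplies $A$ by a constant and affects none of these thresholds. Aggregation does affect them.

**Corollary 9 (aggregated observations).** *Fix $S$, and suppose that only the averages of consecutive blocks of $k$ observations are recorded. For a tiered order of width $w$, the least number $n$ of original observations with which some system satisfying A1, A2 and B1 is resolved obeys*
$$\log n=\sqrt{\pi^2w+\log^2k}+O(\log d),$$
*uniformly in $k$. The lower bound holds for every order of width $w$.*

To leading order, aggregation lowers the largest resolvable width by $(\log k/\pi)^2$, although it also reduces the noise variance. Theorem 7 and both corollaries are proved in Appendix A.4.

## 4 Related Work

### 4.1 Identifiability from One Trajectory

Stanhope et al. (2014) characterized identifiability from an exact trajectory, and Ulusarslan et al. (2026) treat systems with inputs. Qiu et al. (2022) proposed the conditioning of the trajectory's Gram matrix as a practical diagnostic. Casolo et al. (2026) showed that random sparse systems are unidentifiable with positive probability, and studied initial conditions near invariant subspaces. All systems in our lower bounds are identifiable, and the bounds hold for every initial condition satisfying A1 and B1.

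### 4.2 Lower Bounds for System Identification

Tsiamis and Pappas (2021) exhibited noise-driven systems with exponential sample complexity. Bakshi et al. (2023) turn poor observability or controllability into indistinguishability. Limits on recovering real decay rates go back at least to Bertero et al. (1982), and Sun et al. (2023) give superpolynomial bounds for pole estimation. Our alternatives share the poles of the true system, and our bounds apply to the easiest system on each causal order. Fuksa et al. (2026) obtain polynomial guarantees for unitary dynamics observed along $d$ trajectories.

### 4.3 Conditioning of Gram Matrices

Beckermann and Townsend (2017) bound the numerical rank of real Vandermonde matrices. Their result gives the order of magnitude in (1) when $W$ contains all variables, with a leading constant four times larger when $s$ is fixed. Pasqualetti et al. (2014) bound controllability Gramians in terms of the eigenvector condition number. Such bounds become vacuous when that number is large enough, and acyclicity does not limit it.

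The closest graph-based result we know is that of Bianchin et al. (2015), who relate control energy to network diameter. The bound by width, its independence of the weights, and the matching thresholds appear to be new.

Two ingredients of our examples are borrowed. Cascades of all-pass filters are the classical source of orthonormal rational bases (Heuberger et al., 1995). The spacing of our rates is the tapered exponential clustering used in rational approximation (Trefethen et al., 2021).

## 5 Conclusion

The asymptotic inference of Wang et al. (2024) has no polynomial-sample counterpart on any acyclic graph of width much larger than $\log^2d$. For tiered orders, the width determines the threshold up to a polynomial factor.

Our estimates are informative for large dimension, and the upper bounds concern specially constructed systems and a global least-squares fit. The exact threshold for a general order, within the two sharp bounds of Theorem 7, remains open. So does the corresponding question for irregular observation times.

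## Appendix A. Detailed Proofs

We use the kernel
$$g(u)=\log\coth(|u|/2)=2\sum_{k\text{ odd}}e^{-k|u|}/k .$$
It is convex and decreasing on $(0,\infty)$. For $u,v>0$,
$$2e^{-u}\le g(u)\le\log(1+2/u),\qquad g(u+v)\le e^{-v}g(u).$$
Termwise integration gives $\int_{\mathbb R}g=\pi^2/2$ and $\int_{\mathbb R}|u|g(u)\,du\le\pi^2/2$.

### A.1 Proof of Theorem 2

For a finite set $\mathcal H\subset\mathbb R$, let $V(\mathcal H)\subset\mathbb R^n$ be the span of the vectors $(e^{\mu i})_{0\le i<n}$ with $\mu\in\mathcal H$. Put
$$u(\mu)=g(|\mu|+1/n)\in(0,\log(1+2n)] .$$
We begin with two lemmas. For empty $\mathcal H$, the first is a form of the classical Blaschke product formula for the distance from an exponential to the span of others.

**Lemma 10.** *Let $\mathcal H$, $\mathcal J$ and $\{\lambda\}$ be disjoint, with $|\mathcal H|<d$. Suppose that the elements of $\mathcal J\cup\{\lambda\}$ are all nonpositive or all positive. Let $f\in V(\mathcal H\cup\{\lambda\})$ have entries bounded by $M$, and put $\Sigma=\sum_{\mu\in\mathcal J}g(u(\lambda)-u(\mu))$. Then*
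$$\operatorname{dist}(f,V(\mathcal H\cup\mathcal J))\le eM\sqrt n\,e^{-\Sigma}.\tag{4}$$
*If $|u(\mu_0)-u(\lambda)|\le1$ for some $\mu_0\in\mathcal J$, then also*
$$\operatorname{dist}(f,V(\mathcal H\cup\mathcal J))\le10\,dM\,e^{u(\lambda)/2-\Sigma}.\tag{5}$$

**Proof.** Reversing time if necessary, assume the nonpositive case. Extend $f$ to all $i\ge0$ as an exponential sum. Put $\tilde f_i=e^{-i/n}f_i$ and $z_\mu=e^{\mu-1/n}$. For $\mu\le0$ we have $z_\mu=\tanh(u(\mu)/2)$.

The generating function $\phi(\zeta)=\sum_i\tilde f_i\zeta^i$ is rational and vanishes at infinity. Its poles are simple and lie among the points $1/z_\mu$ with $\mu\in\mathcal H\cup\{\lambda\}$. Define
$$b_\mu(\zeta)=\frac{\zeta-z_\mu}{1-z_\mu\zeta},\qquad F(\zeta)=\prod_{\mu\in\mathcal J}b_\mu(z_\lambda)\,b_\mu(\zeta).$$
Then $F(1/z_\lambda)=1$ and $F$ is bounded at infinity. Hence $(1-F)\phi$ vanishes at infinity and has only simple poles, at points $1/z_\mu$ with $\mu\in\mathcal H\cup\mathcal J$. By partial fractions, the distance in (4) is at most $e$ times the Euclidean norm of the first $n$ Taylor coefficients of $F\phi$.

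These coefficients depend only on the first $n$ coefficients of $\phi$. Moreover, $|b_\mu(z_\lambda)|=e^{-g(u(\lambda)-u(\mu))}$, so $|F|\le e^{-\Sigma}$ in the unit disc. This proves (4).

For (5), write $z=z_\lambda$ and $z_0=z_{\mu_0}$, and replace the factor of $F$ belonging to $\mu_0$ by
$$\frac{z-z_0}{z-1}\cdot\frac{1-\zeta}{1-z_0\zeta}.$$
This factor has the same pole, is bounded at infinity and equals $1$ at $1/z$, so the partial fraction argument still applies.

The differences $\tilde f_{i+1}-\tilde f_i$ form a real exponential sum with at most $d$ terms, so they change sign at most $d-1$ times. The first $n$ coefficients of $(1-\zeta)\phi$ therefore have $\ell^1$ norm at most $(2d+1)M\le3dM$. With $t=|u(\lambda)-u(\mu_0)|$, the rest of the new factor has coefficient sequence of $\ell^2$ norm
$$\frac{|z-z_0|}{(1-z)\sqrt{1-z_0^2}}=e^{u(\lambda)/2}\sinh(t/2)\le\cosh(1/2)\,e^{u(\lambda)/2-g(t)} .$$
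Young's convolution inequality and $3e\cosh(1/2)<10$ give (5). ∎

**Lemma 11.** *Let $L\ge1$, $\ell\ge0$ and $0\le u_1<\dots<u_m\le L$. If $\sum_{k\ne j}g(u_j-u_k)\le u_j/2+\ell$ for every $j$, then*
$$m\le\frac{L^2+4L\ell}{2\pi^2}+C(\ell+L\log 2m).$$

**Proof.** Put $h(u)=u/2+\ell$. We bound the integral of $\sum_kg(u-u_k)$, which equals $m\pi^2/2$.

Consider a gap $[u_j,u_{j+1}]$ of length $\delta$. The sum over $k\ne j,j+1$ is convex there and is at most $h$ at both endpoints. It is therefore at most $h$ throughout the gap. The two omitted terms have total integral at most
$$2\delta\log(1+2/\delta)+2\delta\le2\delta\log(2m)+2/m+2\delta .$$
Each of the two unbounded intervals contributes at most $h(L)+\pi^2/4$, because $g(u+v)\le e^{-v}g(u)$. Adding these bounds gives
$$m\pi^2/2\le\int_0^Lh+C(\ell+L\log2m).\qquad∎$$

The theorem now follows in three steps.

**Step i: We factor out the ancestors.** Let $H$ be the set of ancestors of $W$ that lie outside $W$. By convexity, both $H$ and $H\cup W$ contain all parents of their elements. So $A$ is block triangular, and the spectra of $A_{HH}$ and $A_{WW}$ are disjoint by A2.

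Let $\mathcal H$ be the spectrum of $A_{HH}$. By A1, the coordinate functions of $x(t)$ are linearly independent. Those indexed by $H$ therefore span the same space as the functions $e^{\mu t}$, $\mu\in\mathcal H$. Thus the corresponding rows of $X=X(\theta)$ span $V(\mathcal H)$.

Write $A_{WW}=Q\operatorname{diag}(\lambda_j)Q^{-1}$ with $\|Q\|=1$ and $\|Q^{-1}\|\le\kappa$. Let $f_j$ be the rows of $Q^{-1}X_W$. Their entries are bounded by $\kappa R$. Solving the scalar equation for each mode shows that $f_j\in V(\mathcal H\cup\{\lambda_j\})$.

**Step ii: We count the visible modes.** Put $\tau=\eta/(2d)$. For a set $J$ of modes, let $\operatorname{vol}(J)$ be the volume spanned by the projections of the $f_j$, $j\in J$, onto $V(\mathcal H)^\perp$, with $\operatorname{vol}(\emptyset)=1$. Choose $J$ to maximize $\operatorname{vol}(J)/\tau^{|J|}$.

By maximality, each $f_j$ with $j\notin J$ is within $\tau$ of
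$$E=V(\mathcal H)+\operatorname{span}\{f_k:k\in J\}.$$
Likewise, each $f_j$ with $j\in J$ is at distance at least $\tau$ from
$$V(\mathcal H)+\operatorname{span}\{f_k:k\in J\setminus\{j\}\}=V\bigl(\mathcal H\cup\{\lambda_k:k\in J\setminus\{j\}\}\bigr).$$

Split $J$ into its nonpositive and positive modes, and let $L=\log(1+2n)$. In each part, at most $L+1$ of the points $u(\lambda_j)$ have no other point within distance $1$. By (5), the remaining points satisfy the hypothesis of Lemma 11 with $\ell=\log(20d^2s)$. Adding the two parts gives
$$|J|\le\frac{L^2+4L\ell}{\pi^2}+C(\ell+L\log d)\le D(n,s)+C(\log n\log d+\log s).$$

Under the hypothesis of the remark in Section 2.2, the points lie in an interval of length $\log(1+2b)$, since $|g'(v)|\le1/v$. Translating this interval to the origin and increasing $\ell$ by $\frac12\log(1+2n)$ gives the bound stated there.

**Step iii: We change coordinates.** Project the rows of $X_W$ onto $E$ to obtain $\bar X_W$. Then $\|X_W-\bar X_W\|_F\le\sqrt d\,\tau$. Modulo $V(\mathcal H)$, the rows of $\bar X_W$ span a space of dimension at most $|J|$. Choose among them a basis of maximal volume, and let $K$ index the other rows. This gives (1).

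By Cramer's rule, each row indexed by $k\in K$ is, modulo $V(\mathcal H)$, a combination of the basis rows with coefficients in $[-1,1]$. Hence there is a vector $c$, supported on $H\cup(W\setminus K)\cup\{k\}$, such that
$$c_k=1,\qquad\|c^\top X\|\le d\tau=\eta/2 .$$
This proves (a).

For (b), take $T=I+(\gamma^{-1}-1)e_kc^\top$, which has determinant $1/\gamma$. Then $\|TX-X\|_F\le\eta$. Since $T^{-1}e_k=\gamma e_k$ and $T$ alters only coordinate $k$, we get $a'_{jk}=\gamma a_{jk}$ for $j\ne k$. If the graph is acyclic and $W$ is an antichain, some topological ordering lists $H$, then $W\setminus K$, then $K$, then the remaining variables. Both $A$ and $T$ are lower triangular in this ordering, and so is $TAT^{-1}$. ∎

### A.2 Proof of Lemma 5

We use the following bound of Warren (1968), in the form given by Goldberg and Jerrum (1995). If $M\ge q$, then $M$ real polynomials of degree at most $n$ in $q$ variables have at most $(8enM/q)^q$ sign patterns in $\{-,0,+\}^M$.

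Take $\sigma=1$, and put $N=nd$ and $E=X(\hat\theta)-X(\theta)$. The hypothesis gives $\|E\|_F^2\le2\langle\xi,E\rangle+1$. With probability at least $0.99$ we have $\|\xi\|_F\le10\sqrt N$, and then $\|E\|_F\le21\sqrt N$.

Round each entry of $E$ down to a multiple of $1/N$ to obtain $\bar E$, so that $\|E-\bar E\|_F\le N^{-1/2}$. The entries of $E$ are polynomials of degree at most $n$ in the $d+d^2$ entries of $(\hat x_0,e^{\hat A})$. When $\|E\|_F\le21\sqrt N$, the matrix $\bar E$ is determined by the signs of $CN^{5/2}$ such polynomials. It therefore lies in a fixed set of at most $\exp(Cd^2\log N)$ matrices.

By a Gaussian union bound, with probability at least $0.99$ all these matrices satisfy $\langle\xi,\bar E\rangle\le B\|\bar E\|_F$, where $B=Cd\sqrt{\log N}$. On both events,
$$\|E\|_F^2\le2B(\|E\|_F+1)+21,$$
which proves the lemma. ∎

### A.3 Proof of Theorem 6

Put $P=(d\Gamma)^{2p+4}$. Since $D(n,\kappa S)\le\Gamma\log n$, each hypothesis implies $\Gamma\ge\log n\ge C_p\log(d\Gamma)$. By taking $C_p$ large, we may assume that $n\ge P^3$ and that $\Gamma$ exceeds any required absolute constant. We treat case (c) as a single tier with $w=d$.

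**Step i: We choose the rates for cases (a) and (c).** Let
$$h_0=2\log(\kappa S),\qquad\varrho(u)=(u+h_0)/\pi^2 .$$
Define $u_j\ge0$ by $\int_0^{u_j}\varrho=j-1$, and put $\lambda_j=P^{-2}e^{-u_j}$ for $j\le\lceil w/2\rceil$. We have
$$\int_0^{\log n-3\log P}\varrho\ \ge\ \tfrac12D(n,\kappa S)-\Gamma\log P\ \ge\ w/2 .$$
Hence $P/n\le\lambda_j\le\lambda_1=P^{-2}$.

Compare each term $g(u_j-u_k)$ with the integral over the gap adjacent to $u_k$ on the side facing $u_j$. This gives
$$\sum_{k\ne j}g(u_j-u_k)\le\int_0^\infty g(u_j-u)\varrho(u)\,du\le\frac{u_j+h_0+1}2 .$$

For $m\le\lceil w/2\rceil$, let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $G=(1/(\lambda_j+\lambda_k))_{j,k\le m}$. Cauchy's determinant formula gives
$$(G^{-1})_{jj}=2\lambda_j\prod_{k\ne j}\Bigl(\frac{\lambda_j+\lambda_k}{\lambda_j-\lambda_k}\Bigr)^2\le2e\,(\kappa S/P)^2 .$$
Taking the trace, we obtain $G\succeq\mu I$ with $\mu=P^2/(6d\kappa^2S^2)$.

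Put $\Omega=I$ if $\kappa=1$. Otherwise put $\Omega=I+P^2(G+\tau I)^{-1}$ with $\tau=P^2/(\kappa^2-1)$. Then $I\preceq\Omega\preceq\kappa^2I$, and
$$\Omega^{1/2}G\,\Omega^{1/2}\succeq\Bigl(\mu+\tfrac12\min\{P^2,(\kappa^2-1)\mu\}\Bigr)I\succeq\frac{P^2}{12dS^2}I .\tag{6}$$
The identity $\Lambda G+G\Lambda=\mathbf 1\mathbf 1^\top$ implies both $\Lambda\Omega+\Omega\Lambda\succeq0$ and $\mathbf 1^\top G^{-1}\mathbf 1=2\operatorname{tr}\Lambda$. Consequently, for $t\ge0$,
$$\|\Omega^{1/2}e^{-\Lambda t}\mathbf 1\|^2\le\mathbf 1^\top\Omega\mathbf 1\le3m .\tag{7}$$

**Step ii: We connect the tiers.** Given tier sizes $m_1,m_2,\dots$, let $\Lambda_l,G_l,\Omega_l$ be the corresponding matrices. Define vectors $c_l$ by
$$B_l(\zeta)=\prod_{j\le m_l}\frac{\zeta-\lambda_j}{\zeta+\lambda_j}=1-\sum_{j\le m_l}\frac{c_{l,j}}{\zeta+\lambda_j},$$
and consider the *cascade*
$$\dot v_l=-\Lambda_lv_l-\mathbf 1\sum_{r<l}c_r^\top v_r,\qquad v_l(0)=\mathbf 1 .$$
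By induction, $v_l$ has Laplace transform $B_1\cdots B_{l-1}\,(\zeta I+\Lambda_l)^{-1}\mathbf 1$.

Each $B_r$ has modulus one on the imaginary axis and vanishes at the rates of tier $r$. Pairing with $1/(\zeta+\lambda)$ evaluates a Laplace transform at $\lambda$. Plancherel's theorem therefore shows that $\int_0^\infty vv^\top dt$ is block diagonal with blocks $G_l$.

Next, a product of $m$ factors $(\zeta-\lambda)/(\zeta+\lambda)$ is the Laplace transform of a measure of total variation at most $1+2m$ (cf. Glover et al., 1988). Indeed, let $b$ have entries $\sqrt{2\lambda}$, and let $F$ be the lower triangular matrix with $F+F^\top=-bb^\top$. The product equals $1-b^\top(\zeta I-F)^{-1}b$. Both $e^{Ft}b$ and $e^{F^\top t}b$ have Gram matrix $I$ on $[0,\infty)$. Cauchy–Schwarz then gives
$$\int_0^\infty|b^\top e^{Ft}b|\,dt=2\int_0^\infty|(e^{F^\top t}b)^\top e^{Ft}b|\,dt\le2m .$$

Put $y_l=\beta\,\Omega_l^{1/2}v_l$ with $\beta=R/(6d^{3/2})$. By (7), $\|y_l(t)\|\le3d\beta\sqrt{3m_l}$ for all $t\ge0$.

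In cases (a) and (c), split each tier of size $w_l$ into parts of sizes $\lceil w_l/2\rceil$ and $\lfloor w_l/2\rfloor$. Build two cascades $y^{(1)}$ and $y^{(2)}$ from these parts, omitting empty ones, and set
$$x(t)=\bigl(y^{(1)}(t),\,y^{(2)}(n-t)\bigr).$$

In case (b), partition the order into $w$ chains (Dilworth, 1950), listing a longest one first. Give chain $r$ a cascade with one variable per tier and all rates equal to $P^{-2r}\ge P/n$. Let $y^{(1)}$ be the union of these cascades, and omit $y^{(2)}$. A normalized coordinate with rate $\lambda$ has spectral density $\lambda/(\pi(\omega^2+\lambda^2))$. Splitting the frequency axis at $|\omega|=\sqrt{\lambda\lambda'}$ shows that normalized coordinates of different chains have inner product at most $2P^{-1/2}$ in absolute value. The Gram matrix of $y^{(1)}$ is therefore at least $(\beta^2P^2/4)I$.

In all cases $\|x(t)\|<R$ on $[0,n]$. Let $U$ be the block diagonal matrix with blocks $(\int_0^\infty y^{(a)}y^{(a)\top}dt)^{1/2}$, $a=1,2$. By (6), the preceding paragraph and a trace bound, the singular values of $U$ lie in
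$$[s_*,\ \sigma e^\Gamma],\qquad s_*=P\sigma/(21d^2).\tag{8}$$

**Step iii: We pass to the samples.** A tilde denotes the coordinates $\tilde x=U^{-1}x$. We use the following fact. If a real matrix $F$ has real spectrum and semidefinite symmetric part, then
$$\|F\|_F\le\sqrt2\,|\operatorname{tr}F| .\tag{9}$$
Indeed, $\operatorname{tr}F^2\ge0$ bounds the Frobenius norm of the skew part by that of the symmetric part, which is at most $|\operatorname{tr}F|$.

Each $\tilde y^{(a)}$ has Gram matrix $I$, so its generator $F_a$ satisfies $F_a+F_a^\top=-\tilde y^{(a)}(0)\tilde y^{(a)}(0)^\top$. By (9), $\|F_a\|_F\le\sqrt2\,dP^{-2}$. For $f=c^\top\tilde y^{(a)}$ with $\|c\|=1$,
$$\Bigl|\sum_{i\ge0}f(i)^2-1\Bigr|\le\int_0^\infty|(f^2)'|\le2\|F_a\| .$$
Thus the infinite sample matrix $Y_a=(\tilde y^{(a)}(i))_{i\ge0}$ has singular values in $[0.99,1.01]$.

If $N_a$ is the strictly triangular part of a Schur form of $F_a$, then $\|e^{tF_a}\|\le e^{-Pt/n}\sum_{j<d}(t\|N_a\|)^j/j!$ (Van Loan, 1977). For $n/2\le t\le n$, this is at most $e^{-P/2}(1+n)^d$. So the columns of $Y_a$ with $i\ge n/2$ form a matrix of norm at most $0.01$.

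Let $\nu=\lfloor P^2/(20d)\rfloor\le n/4$, and let $X_{[i]}$ consist of the $n-\nu$ consecutive columns of $X$ starting at time $i$. Up to these small tails and the order of its columns, $\tilde X_{[0]}$ is block diagonal with blocks $Y_1$ and $e^{(\nu+1)F_2}Y_2$. Its singular values therefore lie in $[0.8,1.2]$. In particular,
$$\nu\|\tilde A\|<0.1,\qquad\|A\|>\tfrac12P^{-2},\qquad\text{the singular values of }\tilde X_{[0]}\text{ lie in }(\tfrac12,2).\tag{10}$$

**Step iv: We verify the structural conditions.** In cases (a) and (b), there is a link of size $|c_{1,1}|\ge2P^{-2}$, while $\|A\|\le P^{-2}+d\,\alpha(A)$. Hence $\alpha(A)>\|A\|/(4d)$. Keeping $U$ fixed, perturb $A$ slightly so that its diagonal entries are distinct and every link allowed by the order is present. This gives A2 and the prescribed order, and preserves all the strict inequalities.

In case (c), A2 already holds, and $I\preceq\Omega\preceq\kappa^2I$ gives the bound on the condition number. By (9), $\|A\|\le\sqrt2\,d\lambda_1$. The unit eigenvectors $q_\pm$ for the eigenvalues $\pm\lambda_1$ are orthogonal. Pass to an orthonormal basis beginning with $(q_+\pm q_-)/\sqrt2$. This creates a link of size $\lambda_1$ and changes no norms.

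In every case A1 holds, because $X$ has rank $d$ and its columns lie in the span of the vectors $A^jx_0$.

**Step v: We deduce (3) from (8) and (10).** Let $\eta=(d\Gamma)^p\sigma$ and $\delta=\eta/s_*$, so that $\delta<0.01$. Suppose that $\theta'\in\Theta_0$, and that $X'=X(\theta')$ and $E=X'-X$ satisfy $\|E\|_F\le\eta$. For $0\le i\le\nu$,
$$(e^{i\tilde A'}-e^{i\tilde A})\tilde X'_{[0]}=\tilde E_{[i]}-e^{i\tilde A}\tilde E_{[0]} .$$
Hence $\|e^{i\tilde A'}-e^{i\tilde A}\|\le6\delta$, and so $\|e^{i\tilde A'}-I\|\le1/2$.

For each eigenvalue $\lambda'$ of $A'$, the number $i\operatorname{Im}\lambda'$ is therefore within $\pi/6$ of $2\pi\mathbb Z$. Since $|\operatorname{Im}\lambda'|<\pi$, induction on $i$ gives $\nu|\operatorname{Im}\lambda'|\le\pi/6$. So $\nu\tilde A'$ is the principal logarithm of $e^{\nu\tilde A'}$, and the logarithmic series gives $\nu\|\tilde A'\|\le\log2$.

Now consider
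$$\mathcal E(t)=e^{t\nu A'}X'_{[0]}-e^{t\nu A}X_{[0]} .$$
It has norm at most $\eta$ at the points $t=i/\nu$, $0\le i\le\nu$. Writing it in the tilde coordinates shows that its $m$th Taylor coefficient has norm at most $5\sigma e^\Gamma/m!$. Its Taylor polynomial $\Pi$ of degree $M=\lceil\Gamma\rceil$ is thus within $\eta$ of $\mathcal E$ on $[0,1]$.

We follow the argument of Ehlich and Zeller (1964). Let $m_*=\max_{[0,1]}\|\Pi\|$. Markov's polynomial inequality gives $\|\Pi'\|\le2M^2m_*$ on $[0,1]$, so $m_*\le2\eta+M^2m_*/\nu$. As $\nu\ge2M^2$, we get $m_*\le4\eta$ and $\|\mathcal E'(0)\|\le8M^2\eta$.

Finally,
$$(A'-A)X'_{[0]}=\mathcal E'(0)/\nu-AE_{[0]},$$
and the least singular value of $X'_{[0]}$ is at least $0.4s_*$. Since $1/\nu\le80d\|A\|$,
$$\|A'-A\|\le2.5\,\delta\,(8M^2/\nu+\|A\|)\le Cd\,\Gamma^2\delta\,\|A\|\le(d\Gamma)^{-p}\|A\| .\qquad∎$$

### A.4 Proofs of Theorem 7 and Corollaries 8 and 9

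**Lemma 12.** *If A1 and A2 hold and $\|c^\top X(\theta)\|\le\sigma/(2d)$ for a unit vector $c$, then $\theta$ is not resolved.*

**Proof.** Put $B=A-(c^\top Ac)I$ and $\alpha=\alpha(A)$. Then $\|B\|\ge\alpha$ and $Bc\perp c$. We choose $\theta'=(Tx_0,TAT^{-1})$ as follows.

If $\|Bc\|\ge\alpha/2$, take $T=I-\frac{2d}{2d+1}cc^\top$. Then $(A'-A)c=2dBc$.

Otherwise some unit vector $v\perp c$ has $\|Bv\|\ge\alpha/2$. For $T=I\pm2d\,vc^\top$ we get
$$(A'-A)c=\mp2dBv-4d^2(c^\top Bv)v,$$
which has norm at least $2d\|Bv\|$ for one of the two signs.

In both cases $\rho(\theta,\theta')\le\sigma$ and $\|A'-A\|\ge d\alpha$. So some entry of $A'$ differs from that of $A$ by at least $\alpha$. By (2), a valid interval for this entry contains both values with probability at least $1/2$ under $\theta$. ∎

For $s\ge1$ we have the identity
$$\pi^2\bigl(D(n,s)-w\bigr)=\bigl(\log n-\Psi(w,s)\bigr)\bigl(\log n+\Psi(w,s)+4\log s\bigr),\tag{11}$$
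whose last factor is at least $\log(ns)$. For Theorem 7, take $s=S$ and let $W$ be a largest antichain. For Corollary 8, take $s=\kappa S$ and $w=d$, and let $W$ contain all variables.

**Step i: Lower bounds.** Suppose that $\log n\le\Psi(w,s)-C'\log d$ for a large constant $C'$. Apply Theorem 2 with $\eta=\sigma/d$. The right side of (1) is at most $D(n,s)+C\log(ns)\log d$, which is less than $w$ by (11). Hence $K$ is nonempty, and Lemma 12 applies.

**Step ii: Upper bounds.** Let $\hat\theta$ be the first element of a fixed dense sequence in $\Theta_0$ whose residual sum of squares is within $\sigma^2$ of the infimum. As the interval for $a_{jk}$, take the convex hull of
$$\{a'_{jk}:\theta'\in\Theta_0,\ \rho(\theta',\hat\theta)\le\eta_n\}.$$
These intervals are valid by Lemma 5. Under a system from Theorem 6 with $p=2$, with probability at least $0.98$ they all have length at most $2(d\Gamma)^{-2}\|A\|<\alpha(A)$.

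It remains to meet the hypotheses of Theorem 6. We may assume $s\le e^d$, by decreasing $\kappa$ and $R$, because $\Psi(w,e^d)\le3$. Take $n=\lceil d^{C'}e^{\Psi(w,s)}\rceil$. Then $\log(d\Gamma)\le C\log(C'd)$, so (11) gives hypothesis (a) or (c) when $C'$ is large. For a general order, decrease $R$ to $\sigma$ and take $n=\lceil d^{C'w}\rceil$, which gives hypothesis (b).

**Step iii: Incomparable chains.** Suppose that a system with the order in Theorem 7(b) is resolved. By Lemma 12, $n\ge d$, and every row of $X$ is farther than $\sigma/(2d)$ from the span of the others.

For a variable $j$, apply (4) with $\lambda=a_{jj}$. Let $\mathcal H$ consist of the diagonal entries of its ancestors, and let $\mathcal J$ consist of the diagonal entries of the same sign class in the other chains. As in Appendix A.1, the other rows span a space containing $V(\mathcal H\cup\mathcal J)$. With $L=\log(1+2n)$ and $m$ large, we obtain
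$$\sum_{\mu\in\mathcal J}g(u(a_{jj})-u(\mu))\le\log(2eSd\sqrt n)\le2L .$$

For one of the two sign classes, at least $w/2$ chains have at least $m/2$ diagonal entries in that class. Each such chain has at least $m/(4L)$ of the corresponding points $u(a_{jj})$ in some unit interval. Choose one of these points to represent the chain. If two representatives are at distance $t$, then $g(u)\ge2e^{-u}$ gives $2L\ge me^{-t-1}/(2L)$. All representatives lie in $[0,L]$, so
$$L\ge(w/2-1)\log\frac m{11L^2}.$$
If $L\le m^{1/4}$, this gives $L\ge(w\log m)/12$ for large $m$. Otherwise $L>m^{1/4}\ge w\log m$ for large $m$. This completes the proofs of Theorem 7 and Corollary 8.

**Step iv: Aggregated observations.** Take the block length as the unit of time. The averages are $n/k$ observations of the system $(\bar Bx_0,A)$, where $\bar B=k^{-1}\sum_{i<k}e^{iA/k}$, with noise level $\sigma/\sqrt k$. The matrix $\bar B$ commutes with $A$ and has positive eigenvalues. So this map is a bijection of the systems satisfying A1 and A2. Averaging preserves B1, and Step i gives
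$$\log(n/k)\ge\Psi(w,S\sqrt k)-C\log d .$$

For the converse, construct the system of Theorem 6(a) for $n/k$ observations and noise level $\sigma/\sqrt k$, and use it as the original system. It is bounded by $R$ throughout $[0,n/k]$. Averaging multiplies $\tilde X$ by a matrix within $2\|\tilde A\|$ of the identity, so (8) and (10) persist, and (3) follows as before. Step ii now gives the matching upper bound. For fixed $S$,
$$\log k+\Psi(w,S\sqrt k)=\sqrt{\pi^2w+\log^2k}+O(1).\qquad∎$$
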